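# LINEAR ELLIPTIC VECTOR QUASI-VARIATIONAL INEQUALITIES UNDER OSCILLATING PERTURBATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider Vector Quasi-Variational Inequalities with unilateral constraints whose $m\ge2$ criteria are linear, symmetric, uniformly elliptic operators in divergence form on a smooth bounded domain of $\mathbb R^d$. G-convergence of each criterion does not give upper convergence of the solutions. We prove that upper convergence holds for all admissible data if and only if the criteria have common recovery sequences, and that one additional G-limit decides this property. For isotropic criteria, its strength depends on the dimension. If $d\le2$, it forces the ratios of the coefficients to converge in measure, so the limit criteria are pointwise proportional. If $d\ge3$, every $m$-tuple of criteria is a stable limit of uniformly elliptic isotropic ones.

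**Key words:** *Vector Quasi-Variational Inequalities, Painlevé-Kuratowski convergence, G-convergence, recovery sequences, isotropic approximation*

**Mathematics Subject Classification:** *35B27, 47J20, 49J40, 49J45, 90C29*

## 1 Introduction

Perturbations of Quasi-Variational Inequalities have been studied in [10] in the scalar case and in [9] and [11] in the vector case. In [11], Lignola, Morgan and Scalzo use a graph convergence of vector operators: every point $v$ is the strong limit of a sequence $(v_n)_n$ such that $A_nv_n\to Av$. Thus one recovery sequence has to serve all the criteria. We ask whether such a common sequence is needed, and how much it demands of the criteria.

Under the other assumptions of [11, Theorem 3.2], separate sequences would suffice (Remark 3.1). The question becomes substantial for operators with oscillating coefficients, whose recovery sequences converge only weakly. This is the setting of G-convergence [19], under which scalar unilateral problems are known to be stable ([5], [6]). For linear symmetric elliptic criteria, we prove that common recovery sequences are necessary and sufficient for the stability of the vector problem. When they do not exist, no limit operator, even a nonlinear or nonlocal one, gives upper convergence for all right-hand sides (Theorem 3.1). In [11], and in [17] for vector optimization, common recovery sequences appear as an assumption.

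Our main results concern isotropic criteria. Marino and Spagnolo [13] proved that every single symmetric elliptic operator is a G-limit of isotropic ones. We show that the corresponding statement for vector problems is true if and only if $d\neq2$, and we determine the stable limits when $d=2$ (Theorems 4.1 and 4.2). To our knowledge, this simultaneous approximation has not been considered before. The related problem of finding one conductivity with prescribed electric fields is studied in [7].

In the plane we use the Jacobian estimates of Alessandrini and Nesi ([2], [3]). In higher dimension we construct a fibre which leaves all linear potentials undisturbed outside it and makes two of them constant in its core. The construction follows the idea of Pliś [18] and Miller [15] of moving a solution to higher and higher frequencies. Here one coefficient has to do this for two solutions while preserving a third. For other neutral inclusions, see [12].

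## 2 Settings and Preliminaries

Let $\Omega\subset\mathbb R^d$ be a smooth bounded domain, let $U=H^1_0(\Omega)$ with $\|u\|=\|\nabla u\|_{L^2}$, and let $\mathcal C=[0,+\infty[^m$ with $m\ge2$. Strong and weak convergence are denoted by $\to$ and $\rightharpoonup$, or by $s$ and $w$. Limsup and Liminf are the sequential Painlevé-Kuratowski limits.

Given $A=(A^1,\dots,A^m):U\to(U^*)^m$ and a map $S:U\to2^U$ with nonempty closed convex values, we consider, as in [11],

$$(WVQ):\quad\text{find }u\in S(u)\text{ such that }\langle Au,v-u\rangle\notin-\mathit{int}\,\mathcal C\quad\forall\,v\in S(u),$$

$$(VQ):\quad\text{find }u\in S(u)\text{ such that }\langle Au,v-u\rangle\notin-\mathcal C\setminus\{0\}\quad\forall\,v\in S(u).$$

Their solution sets are $WQ$ and $Q$. Let $\Lambda$ be the unit simplex of $\mathbb R^m$. For $\xi\in\Lambda$ we put $A^\xi=\sum_i\xi_iA^i$, and we use the same notation for other $m$-tuples. By separation in $\mathbb R^m$, $u\in WQ$ if and only if, for some $\xi\in\Lambda$,

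$$u\in S(u)\quad\text{and}\quad\langle A^\xi u,v-u\rangle\ge0\quad\forall\,v\in S(u).\tag{1}$$

If all the $\xi_i$ are positive, (1) implies $u\in Q$.

We call the constraints $(S_n)_n$, $S$ *admissible* if their values are nonempty, closed and convex, and:

- $w\text{-Limsup}\,S_n(u_n)\subseteq S(u)\subseteq s\text{-Liminf}\,S_n(u_n)$ whenever $u_n\rightharpoonup u$;
- each $S_n(u)$ is *unilateral*, that is, $v\in S_n(u)$, $z\in U$ and $z\ge v$ a.e. imply $z\in S_n(u)$.

The first condition is the one used in [11], and it is inherited by subsequences. Examples are $S_n\equiv S\equiv U$ and the implicit obstacles $S_n(u)=\{v:v\ge\Psi_n(u)\}$, where $\Psi_n(u_n)\to\Psi(u)$ in $U$ whenever $u_n\rightharpoonup u$.

For $0<\alpha\le\beta$, let $\mathcal M(\alpha,\beta)$ be the set of measurable symmetric matrix fields $a$ on $\Omega$ with $\alpha I\le a\le\beta I$. The operator $L_au=-\operatorname{div}(a\nabla u)$ determines $a$ almost everywhere. For $\mathbf a_n,\mathbf a\in\mathcal M(\alpha,\beta)^m$ and $f\in(U^*)^m$ we take

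$$A^i_nu=L_{a^i_n}u-f^i,\qquad A^iu=L_{a^i}u-f^i.$$

The solution sets corresponding to $A_n$ and $S_n$ are $WQ_n$ and $Q_n$. A tuple $\mathbf a$ is said to be:

▷ *isotropic* if each $a^i$ is a scalar function times $I$;

▷ *proportional* if $a^i=\rho^ia^1$ for scalar functions $\rho^i$.

A sequence $(a_n)_n$ *G-converges* to $a$, written $a_n\xrightarrow{G}a$, if $L_{a_n}^{-1}g\rightharpoonup L_a^{-1}g$ for every $g\in U^*$. Put $\bar a=\frac1m\sum_ia^i$. We say that $\mathbf a_n$ *converges jointly* to $\mathbf a$ if

$$a^i_n\xrightarrow{G}a^i\quad(i=1,\dots,m)\qquad\text{and}\qquad\bar a_n\xrightarrow{G}\bar a.$$

Besides the div-curl lemma (see [20]), we need the following known results.

**Proposition 2.1** ([19], [8], [20]; [14] for iv)) *In $\mathcal M(\alpha,\beta)$:*

i) *G-convergence is compact and metrizable, and it is implied by convergence a.e.;*

ii) *G-convergence on finitely many open sets covering $\Omega$ up to a null set implies G-convergence on $\Omega$;*

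iii) *if $a_n\xrightarrow{G}a$, $O\subseteq\Omega$ is open, $v_n\rightharpoonup v$ in $H^1(O)$ and $\operatorname{div}(a_n\nabla v_n)$ converges strongly in $H^{-1}(O)$, then $a_n\nabla v_n\rightharpoonup a\nabla v$ in $L^2(O)$;*

iv) *for some $p>2$, the maps $L_a^{-1}:W^{-1,p}(\Omega)\to W^{1,p}_0(\Omega)$ are uniformly bounded, and local solutions of $L_av=0$ satisfy uniform interior $W^{1,p}$ estimates in terms of their $H^1$ norms.*

In particular, joint convergence is metrizable on $\mathcal M(\alpha,\beta)^m$.

**Proposition 2.2** ([13]) *There are $\alpha',\beta'>0$, depending only on $\alpha,\beta,d$, such that every $a\in\mathcal M(\alpha,\beta)$ is a G-limit of isotropic elements of $\mathcal M(\alpha',\beta')$.*

**Proposition 2.3** ([2], [3, Theorem 4.1]; see [4, (3.6)]) *Let $O\subset\mathbb R^2$ be a square and let $\sigma$ be a measurable $O$-periodic symmetric matrix field with $\alpha I\le\sigma\le\beta I$. Let $w=(w^1,w^2)\in H^1_{loc}(\mathbb R^2;\mathbb R^2)$ solve $\operatorname{div}(\sigma\nabla w^j)=0$, with $w(x)-x$ being $O$-periodic. Then $\det Dw>0$ a.e. and*

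$$\int_O(\det Dw)^{-\delta}\le c\,|O|,$$

*where $c,\delta>0$ depend only on $\alpha$ and $\beta$.*

## 3 Convergence of Solutions

In this section we characterize the perturbations under which $(WVQ)$ is stable, and then discuss the assumptions through examples. We begin with a truncation argument, of the kind used for scalar obstacle problems.

**Lemma 3.1** *Let $K_n\subseteq U$ be unilateral, $v\in s\text{-Liminf}\,K_n$ and $\sigma_n\in\mathcal M(\alpha,\beta)$. If $v_n\rightharpoonup v$ and $L_{\sigma_n}v_n$ converges strongly in $U^*$, then $\operatorname{dist}(v_n,K_n)\to0$.*

*Proof.* Take $z_n\in K_n$ with $z_n\to v$, and $\eta\in U$ with $\eta>0$ a.e. Put $p_n=(z_n-\eta-v_n)^+$, so that $v_n+\eta+p_n\in K_n$. Since $z_n-v_n\to0$ in $L^2$, we have $p_n\rightharpoonup0$ in $U$, and the measure of $E_n=\{p_n>0\}$ tends to zero. Therefore

$$\alpha\|p_n\|^2\le\int_{E_n}\sigma_n\nabla(z_n-\eta)\cdot\nabla p_n-\langle L_{\sigma_n}v_n,p_n\rangle\to0.$$

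So $\limsup_n\operatorname{dist}(v_n,K_n)\le\|\eta\|$, which can be taken arbitrarily small. □

**Theorem 3.1** *For a sequence $(\mathbf a_n)_n$ in $\mathcal M(\alpha,\beta)^m$, the following conditions are equivalent:*

i) *there is a map $B:U\to(U^*)^m$ such that, for $S_n\equiv S\equiv U$ and every $f$, each point of $w\text{-Limsup}\,WQ_n$ solves $(WVQ)$ for the operator $u\mapsto Bu-f$;*

ii) *$\mathbf a_n$ converges jointly to some $\mathbf a\in\mathcal M(\alpha,\beta)^m$;*

iii) *there is $\mathbf a\in\mathcal M(\alpha,\beta)^m$ such that every $v\in U$ admits a sequence $v_n\rightharpoonup v$ with $L_{a^i_n}v_n\to L_{a^i}v$ for all $i$;*

iv) *there is $\mathbf a\in\mathcal M(\alpha,\beta)^m$ such that, for every $f$ and all admissible constraints,*

$$w\text{-Limsup}\,WQ_n\subseteq WQ.$$

*The tuple $\mathbf a$ is the same in* ii)–iv)*, and $B^i=L_{a^i}$. If these conditions hold and the constraints are admissible and independent of $u$, then also*

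$$WQ\subseteq w\text{-Liminf}\,Q_n.$$

*Proof.* i) ⇒ ii). Fix $\xi\in\Lambda$ and a subsequence along which $a_n^\xi\xrightarrow{G}h$. Given $u\in U$, put

$$g=L_hu,\qquad r=B^\xi u-g,\qquad f^i=B^iu-r.$$

Then $f^\xi=g$, so $u_n=L_{a_n^\xi}^{-1}g$ belongs to $WQ_n$ by (1). Along the subsequence $u_n\rightharpoonup u$, so $u$ solves the unconstrained problem for $B-f$. All the components of $Bu-f$ are equal to $r$, and hence $r=0$.

Thus $L_h=B^\xi$. This determines $h$, so the whole sequence $a_n^\xi$ G-converges. The vertices of $\Lambda$ give limits $a^i$ with $L_{a^i}=B^i$. For every $\xi$, the limit is then $a^\xi$.

ii) ⇒ iii). Put $g^i=L_{a^i}v$, $v_n^i=L_{a_n^i}^{-1}g^i$ and $v_n=L_{\bar a_n}^{-1}L_{\bar a}v$. All these sequences converge weakly to $v$. By symmetry and the identity $\sum_iL_{a_n^i}v_n=\sum_ig^i$,

$$\sum_i\langle L_{a_n^i}(v_n-v_n^i),v_n-v_n^i\rangle=\sum_i\langle g^i,v_n^i-v_n\rangle\to0.$$

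So $v_n-v_n^i\to0$, and $L_{a_n^i}v_n\to g^i$ for all $i$.

iii) ⇒ iv). Along a subsequence, let $u_n\in WQ_n$ and $u_n\rightharpoonup u$. We may assume that the corresponding weights $\xi_n$ in (1) converge to some $\xi$. Admissibility gives $u\in S(u)$.

Let $v\in S(u)$ and take $v_n$ as in iii). By Lemma 3.1, there are $\hat v_n\in S_n(u_n)$ with $\hat v_n-v_n\to0$. Then $\hat v_n\rightharpoonup v$ and $A_n\hat v_n\to Av$. By monotonicity,

$$\langle A_n^{\xi_n}\hat v_n,\hat v_n-u_n\rangle\ge\langle A_n^{\xi_n}u_n,\hat v_n-u_n\rangle\ge0.$$

In the limit, $\langle A^\xi v,v-u\rangle\ge0$ for all $v\in S(u)$. Replacing $v$ by $u+t(v-u)$, dividing by $t$ and letting $t\downarrow0$, we obtain (1).

iv) ⇒ i) follows by taking $B^i=L_{a^i}$. The four implications also give the identification of $\mathbf a$ and $B$.

Finally, assume that the constraints do not depend on $u$, and let $u$ satisfy (1) with weight $\xi$. Choose positive weights $\xi_n\to\xi$, and let $u_n\in Q_n$ be the unique solution of the $n$-th scalar problem with weight $\xi_n$. Testing with a bounded sequence of feasible points shows that $(u_n)_n$ is bounded. By the proof of iii) ⇒ iv), every weak cluster point satisfies (1) with weight $\xi$. This problem has only one solution, so $u_n\rightharpoonup u$. □

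The first example shows that the condition on $\bar a_n$ does not follow from the convergence of the single criteria.

**Example 3.1** Let $\Omega=\,]0,1[$, $m=2$, $f^1=f^2=1$, $S_n\equiv S\equiv U$ and $v_0(x)=x(1-x)$. Let $a$ be 1-periodic, equal to $1$ on $]0,\frac12[$ and to $3$ on $]\frac12,1[$. Put $a_n^1(x)=a(nx)$ and $a_n^2=4-a_n^1$.

For $\xi=(1-t,t)$, the G-limit of $a_n^\xi$ is the harmonic mean $(1+2t)(3-2t)/2$. Both criteria G-converge to $3/2$, for which $WQ=\{v_0/3\}$. The solutions of (1) are Lipschitz in $t$, uniformly in $n$. Hence

$$w\text{-Limsup}\,WQ_n=\{sv_0:\tfrac14\le s\le\tfrac13\}\not\subseteq WQ.$$

The next two examples show that unilaterality and symmetry cannot be omitted.

**Example 3.2** In Example 3.1, take instead $a_n^2=a_n^1$, so that convergence is joint, and $S_n\equiv S\equiv\mathbb Rv_0$. The only element of $WQ_n$ tends to $v_0/4$, whereas $WQ=\{v_0/3\}$.

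**Example 3.3** Let $d=m=2$, and let the linear parts of the criteria be $-\Delta u$ and $-\Delta u-\partial_1(\sin(nx_1)\,\partial_2u)$. If $u_n\rightharpoonup u$, then $\sin(nx_1)\partial_2u_n=\partial_2(\sin(nx_1)u_n)\to0$ in distributions. So i) holds with $B^1=B^2=-\Delta$.

A common recovery sequence for $v\in C_c^\infty(\Omega)\setminus\{0\}$ would converge strongly, because of the first criterion. Then $\partial_1(\sin(nx_1)\partial_2v)$ would converge strongly in $U^*$. Testing with the weakly null sequence $n^{-1}\cos(nx_1)\partial_2v$ shows that it does not.

**Remark 3.1** For the cone $[0,+\infty[^m$, Theorem 3.2 of [11] remains true if each criterion has its own strong recovery sequence $v_n^i\to v$. Indeed, if $u_n\in WQ_n$ and $u_n\rightharpoonup u\notin WQ$, hemicontinuity gives $v\in S(u)$ with $\langle A^iv,u-v\rangle>0$ for all $i$. For $z_n\in S_n(u_n)$ with $z_n\to v$, monotonicity gives

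$$\langle A_n^iu_n,u_n-z_n\rangle\ge\langle A_n^iv_n^i,u_n-v_n^i\rangle+\langle A_n^iu_n,v_n^i-z_n\rangle.$$

The last term tends to zero by assumption v) of that theorem. So all the left-hand sides are eventually positive, which contradicts $u_n\in WQ_n$.

## 4 Isotropic Criteria

We now study how restrictive joint convergence is. In every dimension, it holds when all the criteria oscillate in the same way.

**Lemma 4.1** *Let $\sigma_n\xrightarrow{G}\sigma$ in $\mathcal M(\alpha,\beta)$. Let the scalar functions $\rho_n^i$ lie between two positive constants and converge in measure to $\rho^i$. Then $(\rho_n^i\sigma_n)_i$ converges jointly to $(\rho^i\sigma)_i$.*

*Proof.* Given $v\in U$, put $v_n=L_{\sigma_n}^{-1}L_\sigma v$, $J_n=\sigma_n\nabla v_n$ and $J=\sigma\nabla v$. Then $v_n\rightharpoonup v$, $J_n\rightharpoonup J$ and $\operatorname{div}J_n=\operatorname{div}J$. The functions $|J_n|^2$ are equi-integrable, by Proposition 2.1 iv) and the density of $W^{-1,p}$ in $U^*$.

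For $\rho\in C^1(\overline\Omega)$, the sequence $\operatorname{div}(\rho(J_n-J))=\nabla\rho\cdot(J_n-J)$ tends to zero weakly in $L^2$, hence strongly in $U^*$. Approximate $\rho^i$ in measure by uniformly bounded functions $\rho$ of this kind. By equi-integrability, both $\limsup_n\|(\rho_n^i-\rho)J_n\|_{L^2}$ and $\|(\rho^i-\rho)J\|_{L^2}$ can be made arbitrarily small. So $\operatorname{div}(\rho_n^iJ_n)\to\operatorname{div}(\rho^iJ)$ in $U^*$, which is condition iii) of Theorem 3.1. □

In dimensions one and two, there are no other stable sequences of proportional tuples.

**Theorem 4.1** *Assume that $d\le2$ and that the tuples $\mathbf a_n\in\mathcal M(\alpha,\beta)^m$ are proportional, with $a_n^i=\rho_n^ia_n^1$. Then $\mathbf a_n$ converges jointly if and only if:*

i) *$a_n^1$ G-converges;*

ii) *every sequence $(\rho_n^i)_n$ converges in measure.*

*In this case the limit is proportional.*

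*Proof.* Sufficiency and the last assertion follow from Lemma 4.1. Assume joint convergence and fix $i$. Write $\sigma_n=a_n^1$, $\rho_n=\rho_n^i$ and $b_n=\rho_n\sigma_n$, and let $\sigma,b$ be the G-limits of $\sigma_n,b_n$.

Let $d=1$. Choose $v\in U$ with $v'\ne0$ a.e., and a common recovery sequence $v_n$. The functions $\sigma_nv_n'$ and $b_nv_n'$ converge weakly in $L^2$ to $\sigma v'$ and $bv'$. Their derivatives converge strongly in $H^{-1}$, so they converge strongly in $L^2$. Taking quotients gives $\rho_n\to b/\sigma$ in measure.

Let $d=2$ and fix an open square $O\Subset\Omega$. Let $w_n$ be the map of Proposition 2.3 for the periodic extension of $\sigma_n|_O$, with $w_n-x$ of mean zero. The energy estimate and Proposition 2.1 iv) bound $w_n$ in $W^{1,p}(O)$ for some $p>2$. From an arbitrary subsequence, extract a further one along which $w_n\rightharpoonup w$.

For $j=1,2$, extend $w^j|_O$ to an element of $U$, and let $v_n$ be a common recovery sequence for it. Then $y_n=w_n^j-v_n\rightharpoonup0$ in $H^1(O)$, and $\operatorname{div}(\sigma_n\nabla y_n)$ converges strongly in $H^{-1}(O)$. Testing with $\chi^2y_n$, where $\chi\in C_c^\infty(O)$, gives $y_n\to0$ in $H^1_{loc}(O)$. Consequently, the four fields

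$$X_n^j=\sigma_n\nabla w_n^j,\qquad Y_n^j=b_n\nabla w_n^j=\rho_nX_n^j$$

have divergences converging strongly in $H^{-1}_{loc}(O)$. By Proposition 2.1 iii), their weak limits are $X^j=\sigma\nabla w^j$ and $Y^j=b\nabla w^j$.

Write $X\wedge Y$ for the determinant of two plane vectors. By the div-curl lemma, the determinant of any two of these fields converges in distributions to the determinant of their limits. By the $L^p$ bound, it also converges weakly in $L^{p/2}(O)$.

Put $D_n=X_n^1\wedge X_n^2=\det\sigma_n\det Dw_n$. Proposition 2.3 gives

$$D_n>0\ \text{ a.e.},\qquad\sup_n|\{x\in O:D_n<t\}|\le c't^\delta\quad\forall\,t>0.\tag{2}$$

Hence $\inf_n\int_ED_n>0$ for every set $E\subseteq O$ of positive measure, and $D=X^1\wedge X^2>0$ a.e.

The identities $X_n^j\wedge Y_n^j=0$ and $X_n^1\wedge Y_n^2=Y_n^1\wedge X_n^2$ pass to the limit. Since $D>0$, they give $Y^j=\rho X^j$ with the same scalar function $\rho$ for $j=1,2$. Thus $b=\rho\sigma$ on $O$. In particular, $\rho=\operatorname{tr}b/\operatorname{tr}\sigma$ is bounded and does not depend on the subsequence. Moreover,

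$$D_n\rightharpoonup D,\qquad\rho_nD_n=X_n^1\wedge Y_n^2\rightharpoonup\rho D,\qquad\rho_n^2D_n=Y_n^1\wedge Y_n^2\rightharpoonup\rho^2D.$$

It follows that $\int_O(\rho_n-\rho)^2D_n\to0$. By (2), $\rho_n\to\rho$ in measure on $O$. The subsequence and the square were arbitrary, so ii) holds. □

In higher dimension, isotropy places no restriction on the limit.

**Theorem 4.2** *Assume that $d\ge3$. There are $\alpha',\beta'>0$, depending only on $\alpha,\beta,d$, such that every $\mathbf a\in\mathcal M(\alpha,\beta)^m$ is the joint limit of a sequence of isotropic tuples in $\mathcal M(\alpha',\beta')^m$.*

The proof requires two lemmas. Let $\mathbb T^2=\mathbb R^2/(2\pi\mathbb Z)^2$, and call *state* a pair $(k,\kappa)$ with $k\in\mathbb Z^2\setminus\{0\}$ and $\kappa>0$. A *layer* from $(k,\kappa)$ to $(k',\kappa')$, with *factor* $\gamma>0$, consists of a slab $Z=[0,T]\times\mathbb T^2$, a bounded, uniformly positive, real symmetric matrix field $\sigma$ on $Z$, and a Lipschitz function $W:Z\to\mathbb C$. We require that

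$$W(0,y)=e^{\mathrm ik\cdot y},\qquad W(T,y)=\gamma e^{\mathrm ik'\cdot y},$$

and that, for every smooth function $z$ on $Z$,

$$\int_Z\sigma\nabla y_j\cdot\nabla z=0\ \ (j=1,2),\qquad\int_Z\sigma\nabla W\cdot\nabla z=\kappa\int_{t=0}Wz-\kappa'\int_{t=T}Wz.\tag{3}$$

If one layer ends in the state in which another begins, they can be stacked after multiplying the second $W$ by the first factor. The inner boundary terms in (3) cancel, and the factors multiply.

**Lemma 4.2** *There is a layer from $(e_1,1)$ to $(2e_1,2)$ with factor $\gamma\le1/4$.*

*Proof. Step 1: layers from $(k,\kappa)$ to $(k,\kappa')$ with arbitrarily small factor.* Let $g(0)=0$, and let $g'$ be affine on $[0,T]$ with end values $\kappa,\kappa'$. Take

$$W=e^{-g(t)+\mathrm ik\cdot y},\qquad\sigma=\operatorname{diag}(1,s,s),\qquad s=\frac{(g')^2-g''}{|k|^2}.$$

For large $T$ we have $s>0$, and (3) holds. The factor is $e^{-T(\kappa+\kappa')/2}$.

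*Step 2: for linearly independent $k,k'$, a layer from $(k,\kappa)$ to $(k',\kappa')$ for some $\kappa,\kappa'$.* Use the local coordinates $\theta=k\cdot y$ and $\psi=(k'-k)\cdot y$. In this step, $\nabla_0$ and $\Delta_0$ act on $(t,\psi)$, and $\nabla_0^\perp=(-\partial_\psi,\partial_t)$.

We seek smooth functions $\mu,P,F$ of $(t,\psi)$, $2\pi$-periodic in $\psi$, with $\mu$ real and $P>0$. Given these, put $b=\nabla_0^\perp\mu$ and $W=e^{\mathrm i\theta}F$, and define $\sigma$ by

$$\sigma\nabla z\cdot\nabla z=(\partial_tz+b_1\partial_\theta z)^2+(\partial_\psi z+b_2\partial_\theta z)^2+P(\partial_\theta z)^2.$$

Since $b$ is divergence free, both $\psi$ and $\theta$ solve $\operatorname{div}(\sigma\nabla z)=0$. Their fluxes in the $t$-direction are $0$ and $b_1$. The flux of $W$ in that direction is $e^{\mathrm i\theta}(\partial_t+\mathrm ib_1)F$, and $W$ is a solution if

$$(\nabla_0+\mathrm ib)\cdot(\nabla_0+\mathrm ib)F=PF.\tag{4}$$

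Where $F=e^{\lambda+\mathrm i\varphi}$ with $\lambda,\varphi$ real, put $X=\nabla_0\varphi+b$. Then (4) is equivalent to

$$\Delta_0\varphi+2\nabla_0\lambda\cdot X=0,\qquad P=\Delta_0\lambda+|\nabla_0\lambda|^2-|X|^2.\tag{5}$$

We work on $|t|\le\tau+2$, with $\tau\ge4$ large. Put

$$\zeta=t+\mathrm i\psi,\qquad h=1+e^\zeta,\qquad\mu_0(t)=\tfrac12t^2-2\tau t.$$

Let $\nu=0$ for $t<0$ and $\nu=1$ for $t>0$. For $|t|\ge\tau$ we have $h=e^{\nu\zeta+\ell+\mathrm i\omega}$, where $\ell+\mathrm i\omega$ is $\log(1+e^\zeta)$ for $t<0$ and $\log(1+e^{-\zeta})$ for $t>0$. The real functions $\ell,\omega$ are harmonic, have mean zero in $\psi$, and satisfy $\partial_t\omega=-\partial_\psi\ell$. They and each of their derivatives are $O(e^{-\tau})$.

On $|t|\le\tau+1$, let $\chi_1(t)$ be a cutoff equal to $0$ for $|t|\le\tau$ and to $1$ near $|t|=\tau+1$. All cutoffs have derivatives bounded independently of $\tau$. Put

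$$\mu=\mu_0-\chi_1\ell,\qquad F=e^\mu h,\qquad P=\Delta_0\mu=1+O(e^{-\tau}).$$

This is the zero-mode ansatz of Aharonov and Casher [1]. Away from the zeros of $h$, the Cauchy-Riemann equations give $\Delta_0\varphi=0$, $\Delta_0\lambda=\Delta_0\mu$ and $X=\nabla_0^\perp\lambda$. So (5) holds there, and (4) holds at the zeros by continuity.

On $\tau+1\le|t|\le\tau+2$, let $\chi_2(t)$ be a cutoff equal to $1$ near $|t|=\tau+1$ and to $0$ near $|t|=\tau+2$. Put $F=e^{\lambda+\mathrm i\varphi}$, with

$$\lambda=\mu_0+\nu t,\qquad\varphi=\nu\psi+\chi_2\omega,\qquad\mu=\mu_0+\mu_1.$$

Here $-4\tau\le\lambda'\le-1$, and $\mu_1$ is the function of mean zero in $\psi$ such that

$$\partial_\psi\mu_1=\partial_t(\chi_2\omega)+\frac{\Delta_0(\chi_2\omega)}{2\lambda'}.$$

The right-hand side has mean zero in $\psi$, so $\mu_1$ is periodic. We obtain

$$X=\Big(-\frac{\Delta_0\varphi}{2\lambda'},\ \lambda'+\chi_2\partial_\psi\omega+\partial_t\mu_1\Big)=(0,\lambda')+O(e^{-\tau}).$$

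The first equation in (5) holds, and the second defines $P=1+O(\tau e^{-\tau})$.

Near $|t|=\tau+1$ we have $\mu_1=-\ell$. The two definitions of $\mu$ and $F$, and hence of $P$, therefore agree there. For large $\tau$, $P>0$ everywhere.

Near the two ends, $b_1=0$ and $W=e^{\lambda(t)+\mathrm i(\theta+\nu\psi)}$ with $\lambda'<0$. Since $\theta+\psi=k'\cdot y$, translating $t$ and normalizing $W$ gives the required layer.

*Step 3.* Apply Step 2 to the pairs $e_1,e_2$ and $e_2,2e_1$. Insert layers from Step 1 before, between and after them, so that the states match and the total factor is at most $1/4$. □

**Lemma 4.3** *Write $x'=(x_1,x_2)$ for $x\in\mathbb R^3$. There are $r_*\in\,]0,1[$, a bounded, uniformly positive, symmetric matrix field $\sigma$ on $\mathbb R^3$ and a Lipschitz map $w:\mathbb R^3\to\mathbb R^3$ such that:*

i) *$\operatorname{div}(\sigma\nabla w^j)=0$ in $\mathbb R^3$ for $j=1,2,3$;*

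ii) *$\sigma$ and $w-x$ are $2\pi$-periodic in $x_3$;*

iii) *$\sigma=I$ and $w=x$ for $|x'|>1$;*

iv) *$\sigma=I$ and $w=(0,0,x_3)$ in the core $|x'|<r_*$.*

*Proof.* Let $T$ be the length of the layer of Lemma 4.2. Composing its $\sigma$ and $W$ with $(t,y)\mapsto(2^lt,2^ly)$ gives a layer from $(2^le_1,2^l)$ to $(2^{l+1}e_1,2^{l+1})$. It has length $2^{-l}T$, and the same factor and ellipticity bounds.

Stack these layers for $l=0,1,\dots$ on $[0,2T[\,\times\mathbb T^2$. On the $l$-th layer, $W=O(\gamma^l)$ and $\nabla W=O((2\gamma)^l)$. So $W$ is Lipschitz and tends to zero as $t\to2T$. The last boundary term in (3) tends to zero as well. For every smooth $z$ on $[0,2T]\times\mathbb T^2$ we get

$$\int\sigma\nabla W\cdot\nabla z=\int_{t=0}e^{\mathrm iy_1}z,\qquad\int\sigma\nabla y_2\cdot\nabla z=0.\tag{6}$$

Lift $y_2$ to $\mathbb R$, and put $r_*=e^{-2T}$ and $\Phi(t,y)=(e^{-t}\cos y_1,e^{-t}\sin y_1,y_2)$. On the shell $r_*<|x'|<1$, take the coefficient and the map

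$$\frac{D\Phi\,\sigma\,D\Phi^{\mathsf T}}{|\det D\Phi|}\circ\Phi^{-1},\qquad w=(\operatorname{Re}W,\operatorname{Im}W,y_2)\circ\Phi^{-1}.$$

Elsewhere define them by iii) and iv). The coefficient is bounded and uniformly positive, and $w$ is continuous across both cylinders.

Let $z\in C_c^\infty(\mathbb R^3)$. By (6), the shell contributes $\int_{|x'|=1}(x_1+\mathrm ix_2)z$ to the weak equation for $w^1+\mathrm iw^2$. The exterior contributes the opposite quantity, and the core contributes zero. For $w^3=x_3$, each of the three regions contributes zero. This proves i). □

*Proof of Theorem 4.2. Step 1: a fibre with prescribed flux in the core.* Extend the fibre of Lemma 4.3 to $\mathbb R^d$ by taking $\sigma\oplus I$ and $w^j=x_j$ for $j>3$.

Let $\mathcal R$ be the set of positive semidefinite $d\times d$ matrices whose range is $\mathbb Rq\times\mathbb R^{d-3}$ for some $q\in\mathbb Z^3\setminus\{0\}$. For $M\in\mathcal R$, let $\Pi$ be the orthogonal projection onto the plane $\ker M$. Choose an invertible matrix $R$ whose first two columns are an orthonormal basis of $\ker M$ and whose other columns satisfy $\sum_{j\ge3}R_jR_j^{\mathsf T}=M$. Put

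$$\sigma_M(x)=R\,\sigma(R^{-1}x)R^{\mathsf T},\qquad w_M(x)=R\,w(R^{-1}x).$$

For every $e\in\mathbb R^d$, the flux $\sigma_M\nabla(e\cdot w_M)$ is divergence free. In the core $|\Pi x|<r_*$ it equals $Me$. Since $\Pi Me=0$, the restriction of this flux to the core, extended by zero, is also divergence free.

For $|\Pi x|>1$ we have $w_M=x$ and $\sigma_M=\Pi+M$. Since $\Pi(\Pi+M-I)=0$, we may replace $\sigma_M$ by $I$ in this region, and the fluxes remain divergence free.

*Step 2: disjoint families of fibres.* The closure of $\mathcal R$ contains every matrix $pp^{\mathsf T}$. So the convex hull of $\mathcal R$ is dense in the positive semidefinite cone, and hence contains its interior. By compactness, there are $M_1,\dots,M_K\in\mathcal R$ whose convex hull contains all symmetric matrices between $\frac\alpha2I$ and $2\beta I$. This is a variant of the decomposition of Motzkin and Wasow [16].

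Let $q_k$ and $\Pi_k$ correspond to $M_k$, and identify $\mathbb R^3$ with $\mathbb R^3\times\{0\}$. For almost every choice of $p_1,\dots,p_K\in\mathbb R^3$, the closed curves $p_k+\mathbb Rq_k$ in $\mathbb R^3/\mathbb Z^3$ are pairwise disjoint. Fix such a choice. For small $\varepsilon>0$, the cylinders

$$\{x\in\mathbb R^d:|\Pi_k(x-p)|\le\varepsilon\},\qquad k=1,\dots,K,\quad p\in p_k+\Pi_k\mathbb Z^3,$$

are pairwise disjoint. In each of them take $\sigma_{M_k}((x-p)/\varepsilon)$ and $p+\varepsilon w_{M_k}((x-p)/\varepsilon)$. Outside them take $I$ and $x$.

Denote the resulting coefficient and map by $\hat\sigma$ and $\hat w$. Then $\hat w$ is Lipschitz, $\hat w-x$ is bounded, and $J=\hat\sigma D\hat w^{\mathsf T}$ has divergence-free columns. Let $G_k$ be the union of the cores of the $k$-th family, and let $G_0$ be the complement of all the cores. By Step 1, each of the fields

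$$1_{G_k}J=1_{G_k}M_k\quad(k\ge1),\qquad1_{G_0}J=J-\sum_{k\ge1}1_{G_k}M_k\tag{7}$$

has divergence-free columns.

Each family is periodic with respect to its own lattice in $\mathbb R^d$, and $J-I$ is a sum of $K$ such periodic fields. Hence, weakly-* in $L^\infty$,

$$1_{G_k}(nx)\rightharpoonup\theta_k>0\quad(k\ge1),\qquad(1_{G_0}J)(nx)\rightharpoonup H,$$

where the numbers $\theta_k$ and the matrix $H$ are constant.

For $r=(r_0,\dots,r_K)$ with positive entries, put $\sigma_r=\big(\sum_{k\ge0}r_k1_{G_k}\big)\hat\sigma$. By (7), the components of the same map $\hat w$ solve the equation with coefficient $\sigma_r$, for every $r$. Since $\hat w(nx)/n\rightharpoonup x$ in $H^1(\Omega)$, Proposition 2.1 i) and iii) give

$$\sigma_r(nx)\xrightarrow{G}\Gamma(r):=r_0H+\sum_{k\ge1}r_k\theta_kM_k.\tag{8}$$

In particular, $H$ is symmetric. The same argument applies on every open subset of $\Omega$.

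*Step 3: constant tuples.* Fix $\delta>0$ with $\delta\|H+\sum_kM_k\|\le\alpha/2$. By the choice of the $M_k$, every constant $a\in\mathcal M(\alpha,\beta)$ can be written as

$$a=\delta H+\sum_{k\ge1}(\delta+c_k)M_k,\qquad0\le c_k\le1.$$

Thus $a=\Gamma(r)$ with $r_0=\delta$ and $r_k=(\delta+c_k)/\theta_k$.

Given a constant tuple $\mathbf a$, choose $r^i$ in this way for each $a^i$. The tuples $(\sigma_{r^i}(nx))_i$ are proportional. They lie in a class $\mathcal M(\alpha_1,\beta_1)^m$ whose bounds depend only on $\alpha,\beta,d$. Both $\sigma_r$ and $\Gamma(r)$ are linear in $r$. So (8), applied to each $r^i$ and to their mean, proves joint convergence to $\mathbf a$.

*Step 4: arbitrary tuples.* By Proposition 2.1 ii), the conclusion of Step 3 extends to tuples which are constant on the intersections of $\Omega$ with the cubes of a grid. Every element of $\mathcal M(\alpha,\beta)^m$ is an a.e. limit, and hence a joint limit, of such tuples in $\mathcal M(\alpha,\beta)^m$.

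Finally, let $(\rho^ia^1)_i\in\mathcal M(\alpha_1,\beta_1)^m$ be proportional. Apply Proposition 2.2 to $a^1$, and then Lemma 4.1 with $\rho_n^i=\rho^i$. This shows that the tuple is a joint limit of isotropic tuples, with bounds depending only on $\alpha_1,\beta_1,d$.

All these approximations take place in one class $\mathcal M(\alpha',\beta')^m$, on which joint convergence is metrizable. A diagonal argument completes the proof. □

**Corollary 4.1** *Let $m\ge2$ and $\mathbf a\in\mathcal M(\alpha,\beta)^m$. The following conditions are equivalent:*

i) *there are isotropic tuples $\mathbf a_n$, with ellipticity bounds independent of $n$, such that $w\text{-Limsup}\,WQ_n\subseteq WQ$ for every $f$ and all admissible constraints;*

ii) *$d\ne2$, or $\mathbf a$ is proportional.*

*Proof.* By Theorem 3.1, condition i) means that $\mathbf a$ is a joint limit of isotropic tuples. For $d=1$ every tuple is isotropic, and for $d\ge3$ we apply Theorem 4.2. For $d=2$, proportionality is necessary by Theorem 4.1, and sufficient by Proposition 2.2 and Lemma 4.1. □

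## 5 Conclusions

For finitely many linear, symmetric, uniformly elliptic criteria, with the componentwise order and admissible unilateral constraints, we have proved that:

▷ Upper convergence of the solutions of $(WVQ)$ for all data is equivalent to the existence of common weak recovery sequences. It can be checked on $m+1$ scalar G-limits.

▷ When it holds and the constraints do not depend on the solution, both $WQ_n$ and $Q_n$ converge to $WQ$ in the weak Painlevé-Kuratowski sense.

▷ For $d\le2$, G-convergent isotropic criteria give a stable problem exactly when their ratios converge in measure.

▷ For $d\ge3$, every tuple of criteria is a stable limit of uniformly elliptic isotropic tuples.

We have not treated nonlinear elliptic criteria. Example 3.3 shows that nonsymmetric criteria require a different characterization.
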